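# Radial Search: The Exact Stepsize Condition and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the radial search method of Ermoliev and Ruszczyński, the lower limit of the objective values is known to be optimal. We give a stepsize condition that is necessary and sufficient for the values themselves to converge in every run. This concerns closed convex functions with bounded level sets and with the center in the interior of the domain. We then construct an accelerated method that has no parameters and makes at most three exact searches per iteration, all along rays from the same center. In a uniformly convex norm of power type we bound its error in terms of an arbitrary modulus of smoothness. For Lipschitz gradients in the Euclidean norm the bound is $O(1/k^2)$. In $\ell_p$, $2\le p<\infty$, when the dimension exceeds the number of searches, no deterministic radial method improves the worst-case bound by more than a factor $O(p)$.

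**Key words:** Nonsmooth optimization, radial search, last iterate, acceleration, aggregation.

## 1 The method and its stepsizes

This note sharpens the convergence theory of radial search [4] for the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. In this section the norm $|\cdot|$ is Euclidean, and we assume:

**(A1)** $f$ is closed and convex, and $X_0=\{x: f(x)\le f(0)\}$ is bounded;

**(A2)** $0\in\operatorname{int}\operatorname{dom}f$;

**(A3)** $\tau_k\in[0,1]$, $\tau_k\to0$ and $\sum_k\tau_k=\infty$.

Write $f_{\min}=\min f$. The method of Ermoliev and Ruszczyński is as follows. We also admit the tolerance $\sigma=0$.

**ALGORITHM 1**

**Step 0:** Fix $s^0\in\mathbb R^n$ and $\sigma\in[0,1)$, and let $k=0$.

**Step 1:** Let $x^k$ be a minimizer of $f$ on $\{-\mu s^k:\mu\ge0\}$.

**Step 2:** Take $g^k\in\partial f(x^k)$ with $\langle s^k,g^k\rangle\le\sigma|s^k|^2$. If $x^k\ne0$, require also $\langle s^k,g^k\rangle\ge-\sigma|s^k|^2$.

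**Step 3:** Put $s^{k+1}=(1-\tau_k)s^k+\tau_kg^k$ and repeat from Step 1 with $k+1$.

The main theorem of [4] states that $\liminf f(x^k)=f_{\min}$ for co-finite $f$. A full limit is obtained there only for averages of the iterates, and no rate is given. Nesterov and Shikhman [13] later obtained convergence of all the values for a different subgradient method, which averages the points before evaluating $f$. We know of no such result for Algorithm 1.

We improve the theorem of [4] in two ways. This section determines exactly when the lower limit is a limit. Sections 2 and 3 determine the best rate attainable by searching along rays from a fixed center.

Choose $k_0$ so that $\tau_k\le1/4$ for $k\ge k_0$, and define

$$\pi_k=\prod_{i=k_0}^{k-1}\bigl(1-(1+\sigma)\tau_i\bigr),\qquad k\ge k_0 .$$

The decisive condition, which does not depend on the choice of $k_0$, is

$$\sup_{k\ge k_0}\ \tau_k/\pi_{k+1}<\infty. \tag{1.1}$$

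Let $x^*$ be a minimizer, $\delta_k=f(x^k)-f_{\min}$ and $d=\max_{X_0}|x|$. Fix $\rho>0$ such that $F=\max_{|x|\le\rho}f(x)$ is finite. Steps 1 and 2 give $\langle g^k,x^k\rangle\le\sigma d|s^k|$, and hence

$$-\langle g^k,y\rangle\ge f(x^k)-f(y)-\sigma d|s^k|\quad\text{for all }y. \tag{1.2}$$

The last term may be omitted when $x^k=0$. Steps 2 and 3 give

$$|s^{k+1}|^2\le(1-\tau_k)(1-\tau_k+2\sigma\tau_k)|s^k|^2+\tau_k^2|g^k|^2 . \tag{1.3}$$

The first lemma collects results of [4]. We include a proof because (A1) is weaker than co-finiteness.

**Lemma 1.1.** *Under (A1)–(A3), $s^k\to0$, $G=\sup_k|g^k|$ is finite, and $\liminf\delta_k=0$.*

**Proof.** Inequality (1.2) on the ball $|y|\le\rho$ gives $\rho|g^k|\le F-f_{\min}+\sigma d|s^k|$. By (1.3) there is then a constant $C$ such that, for large $k$,

$$|s^{k+1}|^2\le(1-(1-\sigma)\tau_k)|s^k|^2+C\tau_k^2 .$$

With (A3) this implies $s^k\to0$, and so $G<\infty$. Suppose that $\delta_k>\epsilon>0$ for all large $k$. Then (1.2) gives $\langle g^k,x^*\rangle\le-\epsilon/2$ eventually. Step 3 yields $\limsup\langle s^k,x^*\rangle\le-\epsilon/2$, which contradicts $s^k\to0$. □

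Fix $\epsilon$ with $0<2\epsilon<f(0)-f_{\min}$. Call $k$ *good* if $\delta_k\le\epsilon$. By Lemma 1.1 there are infinitely many good indices. An *excursion* is a pair $m<m'$ of consecutive good indices. It is *high* if $\delta_j>2\epsilon$ for some $j$ between them.

**Lemma 1.2.** *Assume (A1)–(A3). There is $\theta\in(0,1)$, and for each $\eta\in(0,1/3)$ there is $\gamma>0$, such that every excursion with sufficiently large $m$ admits a unit vector $e$ satisfying:*

*(i) $-\langle s^{m+1},e\rangle\ge(1-2\eta)|s^m|$;*

*(ii) for $m<j<m'$ one has $-\langle g^j,e\rangle\ge\gamma$, and $-\langle g^j,e\rangle\ge\epsilon/d$ if $x^j=0$;*

*(iii) $-\langle s^j,e\rangle\le(1-\theta)|s^j|$ whenever $\delta_j>2\epsilon$.*

**Proof.** The compact set $\{f\le f_{\min}+\epsilon\}$ does not contain $0$. Its points therefore satisfy $d_0\le|x|\le d$ for some $d_0>0$. Put

$$y=(1-\lambda)x^m+\lambda x^*,\qquad e=y/|y| .$$

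Since $|y-x^m|\le2\lambda d$, we can fix $\lambda\in(0,1)$, independently of $m$, so that $\langle x^m/|x^m|,e\rangle\ge1-\eta$.

We have $x^m/|x^m|=-s^m/|s^m|$ and $f(y)\le f(x^m)$. Hence (1.2) gives

$$-\langle s^{m+1},e\rangle\ge\bigl((1-\tau_m)(1-\eta)-\tau_m\sigma d/d_0\bigr)|s^m|,$$

and (i) follows for large $m$.

Next, $f(y)\le f_{\min}+(1-\lambda)\epsilon$. For $m<j<m'$ and large $m$, (1.2) gives $-\langle g^j,y\rangle\ge\lambda\epsilon-\sigma d|s^j|\ge\lambda\epsilon/2$. If $x^j=0$, it gives $-\langle g^j,y\rangle\ge f(0)-f(y)>\epsilon$. This proves (ii) with $\gamma=\lambda\epsilon/(2d)$.

In (iii) we may assume $s^j\ne0$. Let $u=-s^j/|s^j|$, $h=|y|u-y$ and $t=|h|/\rho$. The point $(y+h)/(1+t)$ lies on the ray searched at iteration $j$. It is a convex combination of $y$, with weight $1/(1+t)$, and a point of norm $\rho$. Therefore

$$\epsilon<f(x^j)-f(y)\le t(F-f_{\min})\le|u-e|\,d(F-f_{\min})/\rho .$$

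This bounds $|u-e|$ from below independently of $\eta$. Since $\langle u,e\rangle=1-|u-e|^2/2$, (iii) follows. □

**Theorem 1.3.** *Assume (A1)–(A3) and (1.1). Then every run of Algorithm 1 satisfies*

$$\lim_{k\to\infty}f(x^k)=f_{\min}.$$

**Proof.** The case $f(0)=f_{\min}$ is trivial. Otherwise it suffices to show that, for each $\epsilon$ as above, only finitely many excursions are high. Put $B=Gd/\epsilon$, and choose $\eta>0$ so small that

$$3\eta<\theta,\qquad \kappa:=(1-2\eta)\Bigl(1+\frac{\theta}{1+B}\Bigr)>1 .$$

All indices below are taken sufficiently large. Define $a_k=\tau_k/\pi_{k+1}$ and $r_k=|s^k|/\pi_k$.

If $x^k\neq0$, Step 2 gives $\langle s^{k+1},s^k\rangle\ge(1-(1+\sigma)\tau_k)|s^k|^2$. In every case $|s^{k+1}|\ge(1-\tau_k)|s^k|-G\tau_k$. Thus

$$r_{k+1}\ge r_k\ \text{ if }x^k\ne0,\qquad r_{k+1}\ge r_k-Ga_k\ \text{ always}. \tag{1.4}$$

Consider an excursion, and let $\beta_j=-\langle s^j,e\rangle/\pi_j$, so that $\beta_j\le r_j$. By (i), $\beta_{m+1}\ge(1-2\eta)r_m>0$. Step 3 gives

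$$\beta_{j+1}=\frac{1-\tau_j}{1-(1+\sigma)\tau_j}\,\beta_j-a_j\langle g^j,e\rangle ,$$

and the fraction is at least $1$. Let $Z$ be the sum of $a_j$ over those $j\in(m,m')$ with $x^j=0$. By (ii),

$$r_j\ge\beta_j\ge(1-2\eta)r_m\quad(m<j\le m'), \tag{1.5}$$

$$r_{m'}\ge(1-2\eta)r_m+\epsilon Z/d. \tag{1.6}$$

If the excursion is not high, it contains no index with $x^j=0$. Then $r_{m'}\ge r_m$ by (1.4).

If it is high, take $j\in(m,m')$ with $\delta_j>2\epsilon$. By (iii) and (1.5), $r_j\ge(1-2\eta)(1+\theta)r_m$. Hence, by (1.4),

$$r_{m'}\ge(1-2\eta)(1+\theta)r_m-GZ .$$

Adding $B$ times (1.6) eliminates $Z$ and gives $r_{m'}\ge\kappa r_m$.

Suppose now that infinitely many excursions are high. Then $r_m\to\infty$ along the good indices, and $r_k\to\infty$ by (1.5). Condition (1.1) yields

$$\tau_k/|s^k|\le a_k/r_k\to0. \tag{1.7}$$

On an excursion put $\phi_j=-\langle s^j,e\rangle-(1-3\eta)|s^j|$. By (i) and (1.7), $\phi_{m+1}\ge\eta|s^m|-G\tau_m\ge0$. For $m<j<m'$, property (ii) and $s^j\to0$ give

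$$-\langle s^{j+1}-s^j,e\rangle\ge\tau_j(\gamma-|s^j|)\ge\gamma\tau_j/2 .$$

By (1.3), $|s^{j+1}|^2\le|s^j|^2+G^2\tau_j^2$. Together with (1.7) this gives

$$|s^{j+1}|-|s^j|\le\frac{G^2\tau_j^2}{2|s^j|}\le\gamma\tau_j/2 .$$

So $\phi_j\ge0$ throughout the excursion. Since $s^j\ne0$ and $3\eta<\theta$, property (iii) shows that no sufficiently late excursion is high. This is a contradiction. □

Condition (1.1) cannot be weakened, and a single function shows this for all stepsizes and tolerances.

**Theorem 1.4.** *Let $f(x)=|x_1-1|+\max(x_2,-3x_2)$ on $[-2,2]^2$, and $f=+\infty$ elsewhere. If $\sigma\in[0,1)$, (A3) holds and (1.1) fails, then some run of Algorithm 1 has $x^k=0$ infinitely often. For this run $\limsup f(x^k)=1$, whereas $f_{\min}=0$.*

**Proof.** Write $w^k=-s^k$. When $0<w_1\le1$, the following choices satisfy Steps 1 and 2.

(a) If $w_2=0$, take $x=(1,0)$ and $g=(\sigma w_1,\zeta)$ with any $\zeta\in[-3,1]$.

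(b) If $w_2>0$, put $\xi=w_2/w_1$. For $\xi<1$ take $x=(1,\xi)$ and $g=(-\xi,1)$. For $\xi\ge1$ take $x=0$ and $g=(-1,1)$.

At iterations $k\ge k_0$ both choices preserve $0<w_1\le1$.

Start from $w^0=(1,0)$. Initially take $x=(1,0)$, $g=0$ when $w\ne0$, and $x=0$, $g=(-1,0)$ when $w=0$. This keeps $w$ in $[0,1]\times\{0\}$ and leads to an index $l\ge k_0$ with

$$0<w_1^l\le1,\qquad w_2^l=0. \tag{1.8}$$

It remains to show that from any such state the run can visit $x=0$ and then return to a state of the form (1.8).

Put $\varrho=w_1^l/\pi_l$. As (1.1) fails, there is $k'\ge l$ with $\tau_{k'}\ge\varrho\pi_{k'+1}$. Let $k$ maximize $\tau_i$ over $i\ge k'$. Then

$$\tau_k\ge\varrho\pi_{k+1},\qquad \tau_i\le\tau_k\quad(i>k).$$

The numbers $T_i=\prod_{t=k+1}^{i}(1-\tau_t)^{-1}-1$ start from $T_k=0$ and tend to infinity. Let $j$ be the first index with $T_j\ge\tau_k$. Then

$$\tau_k\le T_j=\frac{T_{j-1}+\tau_j}{1-\tau_j}\le\frac83\tau_k .$$

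Use (a) with $\zeta=0$ at iterations $l,\dots,k-1$, and with $\zeta=-T_j/\tau_k$ at iteration $k$. This gives $w^{k+1}=(\varrho\pi_{k+1},T_j)$. Thus $\xi\ge1$, and (b) selects $x^{k+1}=0$.

Continue with (b), under which $1+w_2^{i+1}=(1-\tau_i)(1+w_2^i)$. It follows that $1+w_2^{i+1}=(1+T_j)/(1+T_i)$ for $k\le i\le j$. Hence $w_2^{i+1}>0$ for $k\le i<j$, and $w_2^{j+1}=0$. So (1.8) holds at $j+1$. □

The function in Theorem 1.4 is co-finite, so (1.1) is the exact condition under the assumptions of [4] as well. If $\tau_k=\alpha/(k+1)$ for large $k$, then $\pi_k$ is of order $k^{-(1+\sigma)\alpha}$. Convergence in every run therefore holds if and only if

$$(1+\sigma)\alpha\le1 .$$

In particular, $\tau_k=1/(k+1)$ is safe exactly when $\sigma=0$. The rule $\tau_k=2/(k+2)$ is never safe.

## 2 Accelerated radial search

We keep the center at $0$ but now choose the rays differently. Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. We replace (A1)–(A3) by the following assumptions.

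**(B1)** $f$ is closed and convex, $0\in\operatorname{int}\operatorname{dom}f$, and $f$ attains its minimum on every ray from $0$.

**(B2)** There are $q\ge2$ and $c\ge1$ such that, whenever $v$ has the least norm on a segment $[v,v']$,

$$\|v'\|^q\ge\|v\|^q+\bigl(\|v'-v\|/c\bigr)^q .$$

The Euclidean norm satisfies (B2) with $q=2$, $c=1$. By the uniform convexity inequalities in [1], $\ell_p$ satisfies it with $q=p$, $c=2$ for $2\le p<\infty$, and with $q=2$, $c=(p-1)^{-1/2}$ for $1<p\le2$.

For $s\ne0$, let $v(s)$ be the point of least norm in $\{v:\langle s,v\rangle\ge1\}$. Then $\langle s,v(s)\rangle=1$ and $\|v(s)\|=1/\|s\|_*$. In the Euclidean case $v(s)=s/|s|^2$.

A *search along* $u$ returns a minimizer $y$ of $f$ on $\{\mu u:\mu\ge0\}$ and a subgradient $g\in\partial f(y)$ with

$$\langle g,u\rangle\ge0,\qquad\langle g,y\rangle=0 .$$

These are Steps 1 and 2 of Algorithm 1 with $\sigma=0$. Such a subgradient exists by the optimality condition for a polyhedral set meeting $\operatorname{int}\operatorname{dom}f$ [17, Thm. 27.4]. Every returned pair satisfies

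$$f(x)\ge f(y)+\langle g,x\rangle\quad\text{for all }x. \tag{2.1}$$

**ALGORITHM 2**

**Step 0:** Take $s^0\in\partial f(0)$, and let $z^0=0$, $\Delta_0=0$, $k=0$.

**Step 1:** Stop if $s^k=0$. If $k\in\{1,2,4,8,\dots\}$, reset $\Delta_k=f(0)-f(z^k)$. Search along $-v(s^k)$ to obtain $(x^k,g^k)$.

**Step 2:** Search along $z^k-2\Delta_kv(s^k)$ to obtain $(y^k,\hat g^k)$. Put $b_k=f(y^k)-f(z^k)+\Delta_k$.

**Step 3:** If $b_k>0$ and $\hat g^k\ne0$, search along $y^k-2b_kv(\hat g^k)$ to obtain a point $\hat y^k$. Otherwise put $\hat y^k=y^k$.

**Step 4:** Let $z^{k+1}$ be a point of least value among $z^k,x^k,y^k,\hat y^k$. Let $s^{k+1}$ be a point of least dual norm in $\operatorname{conv}\{s^k,g^k,\hat g^k\}$.

**Step 5:** If $f(z^{k+1})\le f(z^k)-\Delta_k$ (a *success*), put $\Delta_{k+1}=2\Delta_k$. Otherwise (a *failure*), put $\Delta_{k+1}=\Delta_k/2$. Repeat from Step 1 with $k+1$.

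After a stop we regard $z^k$ and $s^k$ as constant. Both $f(z^k)$ and $\|s^k\|_*$ are nonincreasing.

Several ingredients are classical. Least-norm aggregation goes back to Wolfe [18], and Steps 2 and 3 use steps of Polyak's type [14]. The use of orthogonality to the displacement from the center in acceleration is due to Nemirovski [10]. Enlarging or halving a step parameter according to the observed decrease, while retaining an aggregate cut, also appears in [8].

Optimal rates are known for methods that may evaluate $f$ at freely chosen points. See [11] for $\ell_p$ with known parameters, and [9, 12] for unknown Hölder smoothness. Recent Euclidean methods need neither an accuracy nor a radius [7, 8]. The method of [8] covers general moduli, with additive terms that depend on an initial curvature estimate. Drori and Taylor [2] give optimal Euclidean methods with a line search from a moving point. Their method for both the smooth and the nonsmooth class uses a three-dimensional search. Plane searches are used in [10, 16].

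The new feature here is that rays from one fixed point suffice, in every norm satisfying (B2), with no input parameter and no additive start-up term. We count exact searches, not the evaluations needed to carry them out.

**Lemma 2.1.** *Assume (B2). Let $T$ be a polytope, and let $s'\ne0$ be a point of least dual norm in $T$. Then, for all $s,g\in T$,*

$$\|s'\|_*^{-q}\ge\|s\|_*^{-q}+\left(\frac{\max(0,1-\langle g,v(s)\rangle)}{c\|g\|_*}\right)^q .$$

**Proof.** Separate $T$ from the open dual ball of radius $\|s'\|_*$. This gives $v'$ with $\|v'\|=1/\|s'\|_*$ and $\langle t,v'\rangle\ge1$ for all $t\in T$. The segment $[v(s),v']$ lies in $\{v:\langle s,v\rangle\ge1\}$, so (B2) applies to it. Finally,

$$\|g\|_*\|v'-v(s)\|\ge\langle g,v'-v(s)\rangle\ge1-\langle g,v(s)\rangle. \qquad\square$$

Let $\rho>0$ be such that $F=\max_{\|x\|\le\rho}f(x)$ is finite. The next result needs neither smoothness nor the existence of a minimizer.

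**Theorem 2.2.** *Assume (B1) and (B2). Then Algorithm 2 satisfies, for all $k$ and $x$,*

$$f(z^k)\le f(x)+\|s^k\|_*\|x\|,\qquad \|s^k\|_*\le\frac{c\,(F-f(z^k))}{\rho\,(k+1)^{1/q}} . \tag{2.2}$$

*In particular, $f(z^k)\to\inf f$.*

**Proof.** Taking convex combinations of (2.1), we obtain by induction that $f(x)\ge f(z^k)+\langle s^k,x\rangle$ for all $x$. This is the source of the first inequality.

Step 1 gives $\langle g^k,v(s^k)\rangle\le0$. By Lemma 2.1, each iteration with $s^{k+1}\ne0$ increases $\|s^k\|_*^{-q}$ by at least $(c\|g^k\|_*)^{-q}$. Hence

$$\|s^k\|_*\le c\,(k+1)^{-1/q}\max\{\|s^0\|_*,\|g^0\|_*,\dots,\|g^{k-1}\|_*\}. \tag{2.3}$$

By (2.1), every term in the maximum is at most $(F-f(z^k))/\rho$. This proves (2.2). Finally, either $f(z^k)\to-\infty$, or $s^k\to0$ and $\lim f(z^k)\le f(x)$ for every $x$. □

In the Euclidean case, (2.2) is a relative error bound of the kind obtained by Renegar [15] and Grimmer [5]. Faster rates follow from one more assumption.

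**(B3)** $f$ has a minimizer $x^*$ with $\|x^*\|\le R$, where $R>0$. There is a nondecreasing $\omega:(0,\infty)\to(0,\infty)$, with $\omega(r)/r$ nonincreasing, such that

$$f(y+h)\le f(y)+\langle g,h\rangle+\|h\|\,\omega(\|h\|)$$

whenever $f(y)\le f(0)$, $g\in\partial f(y)$ and $0<\|h\|\le R$.

The inequality holds, for example, if $f$ is finite and $\omega$ is a modulus of continuity of its subgradients. A constant $\omega$ covers nonsmooth Lipschitz functions. The algorithm uses none of $\omega$, $R$, $q$, $c$.

The key fact is that a failure with a small $\Delta_k$ must shorten $s^k$.

**Lemma 2.3.** *Assume (B1)–(B3), and let $0<r\le R$. If iteration $k$ is a failure, $\Delta_k\le r\omega(r)$ and $s^{k+1}\ne0$, then*

$$\|s^{k+1}\|_*^{-q}\ge\|s^k\|_*^{-q}+(4c\,\omega(r))^{-q}.$$

**Proof.** We drop the index $k$. A failure implies $\Delta>0$ and $b>0$, while $s^{k+1}\neq0$ implies $\hat g\ne0$. By (2.1) and the search in Step 2,

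$$f(z)-f(y)\ge\langle\hat g,z\rangle\ge2\Delta\langle\hat g,v(s)\rangle .$$

The left side equals $\Delta-b$, so

$$1-\langle\hat g,v(s)\rangle\ge\frac{\Delta+b}{2\Delta}. \tag{2.4}$$

Suppose that $\|\hat g\|_*\ge2\omega(r)(\Delta+b)/\Delta$. Then $h=-2b\,v(\hat g)$ satisfies

$$\|h\|=\frac{2b}{\|\hat g\|_*}\le\frac{b\Delta}{(\Delta+b)\,\omega(r)}\le\frac{\min(b,\Delta)}{\omega(r)} .$$

Thus $\|h\|\le r$ and $\|h\|\omega(\|h\|)\le b$. By Step 3 and (B3),

$$f(\hat y)\le f(y+h)\le f(y)-2b+b=f(z)-\Delta .$$

This would make the iteration a success. Therefore $\|\hat g\|_*<2\omega(r)(\Delta+b)/\Delta$. With (2.4) we obtain

$$\frac{1-\langle\hat g,v(s)\rangle}{\|\hat g\|_*}>\frac1{4\omega(r)},$$

and Lemma 2.1 completes the proof. □

**Theorem 2.4.** *Assume (B1)–(B3), and define*

$$E(t)=4c\,t^{-1/q}\,\omega\bigl(4cR\,t^{-1-1/q}\bigr),\qquad t>0 .$$

*Then, for every $k\ge1$, Algorithm 2 satisfies*

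$$\|s^k\|_*\le E(k/128),\qquad f(z^k)-f_{\min}\le R\,E(k/128).$$

**Proof.** By (2.2), only the first inequality needs proof. Put $r(t)=4cRt^{-1-1/q}$. The function $E$ is nonincreasing, and

$$E(t/2)\le4E(t),\qquad r(t)\,\omega(r(t))=RE(t)/t .$$

Applying (B3) at $x^*$ with $g=0$ gives $f(0)-f_{\min}\le R\omega(R)$. If $f(y)\le f(0)$ and $g\in\partial f(y)$, then (B3) also gives $f_{\min}\le f(y)-R\|g\|_*+R\omega(R)$. Hence $\|g\|_*\le2\omega(R)$. By (2.3),

$$\|s^k\|_*\le E(t)\quad\text{whenever }k\ge t\text{ and }r(t)\ge R. \tag{2.5}$$

We prove by induction that

$$\|s^{64N}\|_*\le E(N),\qquad N=1,2,4,\dots \tag{2.6}$$

If $r(N)\ge R$, which includes $N=1$, this follows from (2.5). So let $r=r(N)<R$, and suppose that (2.6) holds for $N/2$ but fails for $N$. In particular, the method has not stopped. Put

$$\bar\Delta=r\omega(r)=RE(N)/N,\qquad D=f(0)-f(z^{32N}).$$

*Case 1: $D<\bar\Delta$.* The first search and (B3) give

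$$D\ge f(0)-f(x^0)\ge r\|s^0\|_*-r\omega(r),$$

so $\|s^0\|_*\le2\omega(r)$. For $k<32N$ and $\|h\|=r$, (2.1) and (B3) give

$$f(x^k)+\langle g^k,h\rangle\le f(h)\le f(0)+\langle s^0,h\rangle+r\omega(r).$$

Since $f(0)-f(x^k)\le D$, it follows that $\|g^k-s^0\|_*\le2\omega(r)$. Thus $\|g^k\|_*\le4\omega(r)$. Now (2.3) yields $\|s^{32N}\|_*\le E(N)$, a contradiction.

*Case 2: $D\ge\bar\Delta$.* Consider the $32N$ iterations with $32N\le k<64N$. They begin with $\Delta_{32N}=D$ and contain no further reset. By (2.2) and the induction hypothesis,

$$f(z^{32N})-f_{\min}\le RE(N/2)\le4N\bar\Delta .$$

So fewer than $8N$ of these iterations are successes with $\Delta_k>\bar\Delta/2$. Also, fewer than $N$ are failures with $\Delta_k\le\bar\Delta$. Otherwise Lemma 2.3 would give

$$\|s^{64N}\|_*^{-q}\ge N(4c\,\omega(r))^{-q}=E(N)^{-q}.$$

Let $\Delta'$ be the number of the form $2^{-i}D$, $i\in\mathbb Z$, that lies in $(\bar\Delta/2,\bar\Delta]$. Write $\Delta_k=2^{j_k}\Delta'$. Since

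$$D\le R\omega(R)\le(R/r)^2\bar\Delta\le N^3\bar\Delta,$$

we have $0\le j_{32N}\le1+3\log_2N\le4N$.

Every iteration changes $|j_k|$ by exactly one. An increase occurs only at a success with $j_k\ge0$ or at a failure with $j_k\le0$. These iterations are among those just counted, so the number $P$ of increases is less than $9N$. After the last iteration, and before the next reset, $|j_k|$ therefore equals

$$j_{32N}+P-(32N-P)<4N+18N-32N<0 .$$

This contradiction proves (2.6).

For $k\ge64$, choose a power of two $N$ with $64N\le k<128N$. Then $\|s^k\|_*\le E(N)\le E(k/128)$. For $k<64$, apply (2.5) with $t=k/128$. □

For $\omega(r)=Mr^\nu$, $0\le\nu\le1$, Theorem 2.4 gives

$$f(z^k)-f_{\min}\le\frac{2^{18}c^{1+\nu}MR^{1+\nu}}{k^{\nu+(1+\nu)/q}} .$$

In the Euclidean norm the exponent is $(1+3\nu)/2$, which ranges from $1/2$ to $2$. We have not tried to optimize the constants.

## 3 A lower bound

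A search reveals information about an unbounded set, so lower bounds for local oracles do not apply to it directly. The construction of Guzmán and Nemirovski [6] can nevertheless be adapted, because positive scaling preserves the signs of the coordinates and the order of their absolute values. We even allow the method to see the values and gradients of $f$ on the whole of each ray it selects.

**Theorem 3.1.** *Let $\|\cdot\|$ be the $\ell_p$ norm, $2\le p<\infty$. Let $R$ and $\omega$ be as in (B3), and let $n\ge m\ge2$. Consider a deterministic method that successively examines $m-1$ rays from $0$ and then returns a point $z$. There is a differentiable function $f$ satisfying (B1) and (B3) for which*

$$f(z)-f_{\min}\ge\frac{R}{96p}\,m^{-1/p}\,\omega\bigl(Rm^{-1-1/p}\bigr).$$

**Proof.** Put $\lambda=Rm^{-1-1/p}/24$ and $\Gamma=\omega(\lambda)/p$. For a convex $1$-Lipschitz function $\psi$ define

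$$S\psi(x)=\min_v\Bigl\{\psi(v)+\frac{\|v-x\|^2}{2\lambda}\Bigr\}.$$

This function is convex and $1$-Lipschitz. It satisfies $\psi-\lambda/2\le S\psi\le\psi$ and $\inf S\psi=\inf\psi$. Comparison with $v=x$ shows that the minimizing $v$ lies within $2\lambda$ of $x$.

The function $\frac12\|\cdot\|^2$ is $(p-1)$-smooth in $\ell_p$ [1]. Keeping the minimizing $v$ fixed, we see that $S\psi$ is differentiable and

$$S\psi(x+h)-S\psi(x)-\langle\nabla S\psi(x),h\rangle\le\|h\|\min\Bigl\{2,\frac{(p-1)\|h\|}{2\lambda}\Bigr\}.$$

Consequently $\Gamma S\psi$ satisfies the inequality in (B3). For $\|h\|\ge\lambda$ use the first term in the minimum and the monotonicity of $\omega$. For $\|h\|\le\lambda$ use the second term and the monotonicity of $\omega(r)/r$.

Let $u^k$ be the direction of the $k$th ray, and put $u^m=z$. Once $u^k$ is announced, choose an index $i_k$, not chosen before, that maximizes $|u_i^k|$ among the unused indices. Choose $\xi_k=\pm1$ with $\xi_ku^k_{i_k}\ge0$, and define

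$$\psi_k(x)=\max\Bigl\{\|x\|-R,\ \max_{l\le k}\,(\xi_lx_{i_l}-5\lambda l)\Bigr\}.$$

Answer the $k$th query using $\Gamma S\psi_k$, and finally set $f=\Gamma S\psi_m$.

If $x$ lies on the $k$th ray, then $\xi_kx_{i_k}\ge\xi_lx_{i_l}$ for all $l>k$. Hence $\psi_m=\psi_k$ within distance $5\lambda/2$ of $x$, and $S\psi_m=S\psi_k$ within distance $\lambda/2$. All the answers are therefore correct for $f$.

At the returned point,

$$S\psi_m(z)\ge-5\lambda m-\lambda/2\ge-6\lambda m=-\tfrac14Rm^{-1/p}.$$

Consider the point with coordinates $x_{i_l}=-\frac12Rm^{-1/p}\xi_l$ for $l\le m$, and zero otherwise. It has norm $R/2$, so $\min\psi_m\le-\frac12Rm^{-1/p}$. In particular, the minimizers of $\psi_m$ have norm less than $R$, and they also minimize $f$. The function $f$ is coercive, so (B1) holds. Finally,

$$f(z)-f_{\min}\ge\frac{\omega(\lambda)}{4p}Rm^{-1/p},\qquad\omega(\lambda)\ge\frac{\omega(24\lambda)}{24}. \qquad\square$$

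The first $k$ iterations of Algorithm 2 use at most $3k+1$ searches, including Step 0. Also $\omega(ar)\le a\omega(r)$ for $a\ge1$. Under the assumptions of Theorem 3.1, the upper and lower bounds therefore agree within a factor $O(p)$, uniformly in $\omega$ and $R$. In the Euclidean case they agree within an absolute constant.

## 4 Application to constraint aggregation

As in [3, 4], consider the problem

$$H_{\min}=\min\{H(y):\ Ay=b,\ y\in Y\}.$$

Assume that $Y$ is convex and compact, $H$ is convex and continuous on $Y$, and $b\in\operatorname{int}A(Y)$. All norms here are Euclidean. The negative dual function

$$f(x)=\max_{y\in Y}\{\langle x,b-Ay\rangle-H(y)\}$$

is finite, convex and coercive, and $f_{\min}=-H_{\min}$. A search along $u$ amounts to solving the problem with one aggregated constraint,

$$\min\{H(y):\ \langle u,Ay-b\rangle\le0,\ y\in Y\}. \tag{4.1}$$

Indeed, let $y_u$ solve (4.1), with multiplier $\mu$. Then $(\mu u,\,b-Ay_u)$ is a valid result of the search, and $f(\mu u)=-H(y_u)$.

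**The original scheme.** Here Algorithm 1 runs with $\sigma=0$. By Theorem 1.3, under (A3) and (1.1) the optimal values of the successive problems (4.1) converge to $H_{\min}$. This applies in particular to $\tau_k=1/(k+1)$.

**The accelerated scheme.** Run Algorithm 2, and form $\bar y^k$ from the solutions of (4.1) with the convex weights used to form $s^k$. Then $s^k=b-A\bar y^k$. Each problem (4.1) is a relaxation, so $H(\bar y^k)\le H_{\min}$. Let $R>0$ bound the norm of a minimizer $x^*$ of $f$. The inequality $f(x^*)\ge\langle x^*,s^k\rangle-H(\bar y^k)$ gives

$$H_{\min}-R\,|A\bar y^k-b|\le H(\bar y^k)\le H_{\min}.$$

By (2.3), the residual is always at most $\max_{y\in Y}|Ay-b|/\sqrt{k+1}$. If $H$ is strongly convex on $Y$ with modulus $\alpha>0$, then $\nabla f$ is Lipschitz with constant $|A|^2/\alpha$. Theorem 2.4 with $\omega(r)=|A|^2r/(2\alpha)$ then gives

$$|A\bar y^k-b|\le\frac{2^{17}|A|^2R}{\alpha k^2}.$$

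Each subproblem still has a single aggregated constraint, and none of $\alpha$, $|A|$, $R$ has to be known.
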